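# Newton's method on Riemannian manifolds: persistence and loss of the Euclidean convergence radius under the γ-condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, the optimal convergence radius of Newton's method under the γ-condition is $(5-\sqrt{17})/(4\gamma)$. The Riemannian radius of Li & Wang (2006, *IMA J. Numer. Anal.*, **26**, 228–251) is smaller whenever the geodesic spreading constant $K$ exceeds 1. It is shown that the true dependence on $K$ has a threshold. If the injectivity radius at the zero is at least twice the Euclidean radius, then the Euclidean radius remains valid for $K\le1.4815\ldots$, whereas counterexamples exist for every bound $K>1.5102\ldots$. A Hadamard surface is also constructed on which a vector field satisfies every $k$-piece γ-condition in the whole ball of radius $1/\gamma$, while Newton's method has an invariant circle inside the Euclidean radius. The same construction rules out the classical radius $2/(3L)$ under the Lipschitz condition.

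*Keywords:* Newton's method; Riemannian manifold; vector field; the γ-condition; optimal convergence radius.

## 1. Introduction

The convergence ball of Newton's method in linear spaces is well understood. Its optimal radius is $2/(3L)$ when the normalized derivative is $L$-Lipschitz (Traub & Woźniakowski, 1979). Under the γ-condition of Wang & Han (1997), which grew out of the theory of Smale (1986), the optimal radius is $\rho/\gamma$ (see Wang, 2000), where

$$\rho=\frac{5-\sqrt{17}}4=0.219223\ldots.$$

On a Riemannian manifold, Dedieu *et al.* (2003) estimated the convergence ball of an analytic vector field $X$ at a nondegenerate zero $p^*$. Their estimate involves the injectivity radius $\mathbf r_{p^*}$ and a constant $K_{p^*}\ge1$ that bounds the spreading of geodesics. At the request of a referee, they also gave an estimate without $K_{p^*}$. Li & Wang (2006, Theorems 3.1 and 5.1) extended both results to $C^2$ fields as follows; the definitions are recalled in Section 2.

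**THEOREM 1.1** Let

$$r=\min\left\{\mathbf r_{p^*},\ \frac{K_{p^*}+4-\sqrt{K_{p^*}^2+8K_{p^*}+8}}{4\gamma}\right\}.\tag{1.1}$$

If $X$ satisfies the one-piece γ-condition at $p^*$ in $\mathbf B(p^*,r)$, then Newton's method converges quadratically to $p^*$ from every point of this ball.

**THEOREM 1.2** If $X$ satisfies the three-piece γ-condition at $p^*$ in the ball of radius $\min\{\mathbf r_{p^*},(2-\sqrt2)/(2\gamma)\}$, then Newton's method converges to $p^*$ from every $p_0$ with

$$d(p_0,p^*)<\min\{t_0\mathbf r_{p^*},\,u_0/\gamma\},\qquad t_0=0.3053\ldots,\quad u_0=0.0808\ldots.$$

Theorem 1.1 was carried over to general majorant functions by Ferreira & Silva (2012) and to inexact iterations by Bittencourt & Ferreira (2013), with the same factor $K_{p^*}$ in the error estimate. Further curvature-independent estimates were given by Wang (2011). The second entry in (1.1) equals $\rho/\gamma$ when $K_{p^*}=1$, and flat examples show that it is then optimal. As far as we know, these works leave open whether the optimal radius ever falls below $\rho/\gamma$ because of curvature.

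The present paper shows that it does, but only beyond a threshold near $3/2$. Put $\kappa=(1+\sqrt{17})/8$ and

$$I=\int_0^1\frac{2\rho s\,\mathrm ds}{(1+s)(1-\rho s)^3}=0.21487\ldots,$$

$$K_-=\sqrt{1+\frac{2I}{1-\kappa}}=1.4815\ldots,\qquad K_+=\sqrt{1+2\kappa}=1.5102\ldots.\tag{1.2}$$

We prove three results.

1. If $K_{p^*}\le K_-$, then (1.1) can be replaced by $r=\min\{\mathbf r_{p^*}/2,\rho/\gamma\}$ (Theorem 3.1). For comparison, the second entry in (1.1) is $0.1965\ldots/\gamma$ at $K_{p^*}=K_-$.
2. This statement becomes false if $K_-$ is replaced by any $K>K_+$, even when all the $k$-piece conditions hold in the ball (Theorem 4.1). The threshold is thus located to within 2%.
3. The constant $u_0$ in Theorem 1.2 cannot be raised to $\rho$, even on Hadamard surfaces and even when all the $k$-piece conditions hold in $\mathbf B(p^*,1/\gamma)$. The radius $2/(3L)$ fails on Hadamard surfaces as well (Theorem 5.1).

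The examples establish a strict loss of radius; we do not estimate its size.

## 2. Notions and preliminaries

Throughout, $M$ is a complete Riemannian manifold, $X$ is a $C^2$ vector field on $M$, and $p^*$ is a zero of $X$ at which $\mathrm DX(p^*)$ is invertible. We use the tensors

$$\mathrm DX(Y)=\nabla_YX,\qquad \mathrm D^2X(Y,Z)=\nabla_Y\nabla_ZX-\nabla_{\nabla_YZ}X$$

with their operator norms. The open metric ball is denoted by $\mathbf B(p,r)$, and $P_{p,q}$ is parallel transport from $q$ to $p$ along a minimizing geodesic. The standard geometric facts used below can be found in do Carmo (1992). Newton's method is the iteration $p_{n+1}=N(p_n)$, where

$$N(p)=\exp_p\big(-\mathrm DX(p)^{-1}X(p)\big).$$

**DEFINITION 2.1** (Li & Wang, 2006) Let $\gamma r\le1$. The field $X$ satisfies the $k$-piece γ-condition at $q_0=p^*$ in $\mathbf B(p^*,r)$ if

$$\big\|\mathrm DX(p^*)^{-1}P_{q_0,q_1}\cdots P_{q_{k-1},q_k}\mathrm D^2X(q_k)\big\|\le\frac{2\gamma}{(1-\gamma l)^3}\tag{2.1}$$

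whenever $l=\sum_{i=1}^kd(q_{i-1},q_i)<r$.

As in that paper, the spreading constant is

$$K_{p^*}=\sup\frac{d(\exp_qw,\exp_qv)}{\|w-v\|},$$

where $q\in\mathbf B(p^*,\mathbf r_{p^*})$, $\|v\|\le\mathbf r_{p^*}$ and $0<\|w-v\|\le\mathbf r_{p^*}$. Multiplying all lengths by a constant divides $\gamma$ by that constant and changes neither $N$ nor $K_{p^*}$. We may therefore normalize $\gamma$ as convenient.

The exponential map does not stretch radial directions, which gives the following refinement of the Lipschitz bound.

**LEMMA 2.1** Let $K\ge K_{p^*}$ and $q\in\mathbf B(p^*,\mathbf r_{p^*})$. If $v,w\in T_qM$ have norms at most $\mathbf r_{p^*}$, then

$$d(\exp_qv,\exp_qw)^2\le K^2\|v-w\|^2-(K^2-1)(\|v\|-\|w\|)^2.$$

*Proof.* Along $v(t)=v+t(w-v)$, $0\le t\le1$, the differential of $\exp_q$ has norm at most $K$. By the Gauss lemma, for almost every $t$,

$$\Big\|\frac{\mathrm d}{\mathrm dt}\exp_qv(t)\Big\|^2\le K^2\|w-v\|^2-(K^2-1)\Big(\frac{\mathrm d}{\mathrm dt}\|v(t)\|\Big)^2.$$

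Integrate over $[0,1]$ and apply the Cauchy–Schwarz inequality to both integrals of squares. □

Since $2\rho^2-5\rho+1=0$, we have

$$\kappa=\frac1{(1-\rho)^2}-1,\qquad 1-\kappa=\frac{\rho}{(1-\rho)^2},\qquad 2\kappa-1=\frac\rho{1-\rho}.\tag{2.2}$$

Both examples use a logarithmic cut-off, a standard device (compare Bär & Hanke, 2022). Fix a smooth nondecreasing function $Z$ that vanishes exactly on $(-\infty,-1]$, is convex near $-1$, and equals 1 on $[0,\infty)$. For small $\varepsilon>0$ put

$$\zeta_\varepsilon(t)=Z\big(\varepsilon\log(t/\varepsilon)\big),\qquad\zeta_\varepsilon(0)=0.$$

Then $\zeta_\varepsilon=0$ near $0$, $\zeta_\varepsilon=1$ on $[\varepsilon,\infty)$, and

$$|t\zeta_\varepsilon'|+|t^2\zeta_\varepsilon''|\le C\varepsilon,\qquad (t^2\zeta_\varepsilon)''=2Z+3\varepsilon Z'+\varepsilon^2Z''\ge0.\tag{2.3}$$

The last inequality holds for small $\varepsilon$ because $Z$ is bounded away from zero on the set where $Z''<0$.

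## 3. The γ-theory below the threshold

The proof of Theorem 1.1 multiplies the whole error in the Newton vector by $K_{p^*}$. By Lemma 2.1, only its angular part is magnified. On the other hand, the γ-condition allows the largest error only in the radial direction. The next theorem balances these two effects.

**THEOREM 3.1** Suppose that $K_{p^*}\le K_-$ and let $r=\min\{\mathbf r_{p^*}/2,\rho/\gamma\}$. Suppose that $X$ satisfies the one-piece γ-condition at $p^*$ in $\mathbf B(p^*,r)$. Then Newton's method is well defined for every $p_0\in\mathbf B(p^*,r)$, and

$$d(p_n,p^*)\le\Big(\frac{\gamma\,d(p_0,p^*)}{\rho}\Big)^{2^n-1}d(p_0,p^*),\qquad n=0,1,\ldots.$$

*Proof.* Take $\gamma=1$. Let $0<t=d(p,p^*)<r$ and $\lambda=t/\rho<1$. By induction, it suffices to show that $N(p)$ is defined and $d(N(p),p^*)\le\lambda t$.

Let $c(s)=\exp_{p^*}(ste)$, $0\le s\le1$, be the minimizing geodesic to $p$, with $\|e\|=1$. Set

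$$Y(s)=t^{-1}\mathrm DX(p^*)^{-1}P_{p^*,c(s)}X(c(s)),$$

$$S(s)=\mathrm DX(p^*)^{-1}P_{p^*,c(s)}\mathrm DX(c(s))P_{c(s),p^*}.$$

Then $Y(0)=0$, $Y'=Se$ and $S(0)=\mathrm{Id}$. By (2.1),

$$\|S'(s)\|\le\frac{2t}{(1-ts)^3}\le\lambda\mu(s),\qquad\mu(s):=\frac{2\rho}{(1-\rho s)^3}.$$

From (2.2) we obtain $\int_0^1\mu=\kappa$ and $\int_0^1s\mu=1-\kappa$. In particular, $\|S(1)-\mathrm{Id}\|<1$, so $\mathrm DX(p)$ is invertible.

Write $S(1)^{-1}Y(1)=e+\omega$ and $\ell=\|e+\omega\|$. Then

$$N(p)=\exp_p\big(-tP_{p,p^*}(e+\omega)\big),\qquad p^*=\exp_p(-tP_{p,p^*}e).\tag{3.1}$$

Integration by parts gives $Y(1)=S(1)e-\int_0^1sS'(s)e\,\mathrm ds$. Since $S(1)=\mathrm{Id}+\int_0^1S'$, it follows that

$$\omega=-\int_0^1S'(s)(se+\omega)\,\mathrm ds,\qquad\|\omega\|\le\lambda\int_0^1\|se+\omega\|\,\mu(s)\,\mathrm ds.\tag{3.2}$$

Thus $\|\omega\|\le1-\kappa+\kappa\|\omega\|$, and so $\|\omega\|\le1$ and $\ell\le2$.

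Put $\tau=\|\omega\|^2/\lambda^2\ge\|\omega\|^2$. We have the identity

$$\|se+\omega\|^2=(1+s)^2+s(\ell^2-4)+(1-s)(\|\omega\|^2-1).$$

As $\int_0^1(1+s)\mu=1$, the Cauchy–Schwarz inequality in (3.2) yields

$$\tau\le\int_0^1\frac{\|se+\omega\|^2}{1+s}\,\mu(s)\,\mathrm ds\le1+I(\ell^2-4)+(\kappa-2I)(\tau-1).$$

Here $\kappa-2I=\int_0^1\frac{1-s}{1+s}\mu>0$. In view of (1.2), this inequality reads

$$K_-^2(\tau-1)\le\tfrac12(K_-^2-1)(\ell^2-4).\tag{3.3}$$

Since $2t<\mathbf r_{p^*}$, Lemma 2.1 applies to the two vectors in (3.1). Using $\lambda<1$ and then (3.3), we conclude that

$$\frac{d(N(p),p^*)^2}{\lambda^2t^2}\le K_-^2\tau-(K_-^2-1)(\ell-1)^2\le1-\tfrac12(K_-^2-1)(\ell-2)^2\le1.\qquad\square$$

## 4. Counterexamples above the threshold

In this section $\gamma=\rho$, so that the Euclidean radius is 1. We perturb a flat metric in a thin strip around a geodesic through $p^*$. In optical terms, the perturbation is a telescope placed just behind $p^*$, together with a converging lens that controls the magnification seen from distant points. We first design its Jacobi equation.

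For a positive function $u$ on $\mathbb R$, put

$$G_u(s,t)=u(s)u(t)\int_s^tu(x)^{-2}\,\mathrm dx.$$

This function is antisymmetric. If $u$ is smooth, then $J=G_u(s,\cdot)$ solves $J''=(u''/u)J$ with $J(s)=0$ and $J'(s)=1$.

**LEMMA 4.1** Let $H>1$ and $\delta>0$. There exist $\eta\in(0,1/4)$ and a smooth family of positive functions $u_h$, $1\le h\le H$, with the following properties, where $G_h=G_{u_h}$.

(i) $u_1\equiv1$, and $u_h''=0$ outside $[-1-\eta,-1]\cup[\eta,2\eta]$.

(ii) $0<G_h(s,t)\le(H+\delta)(t-s)$ for all $s<t$.

(iii) $G_H(-1,1)/G_H(0,1)\ge2(H^2-\delta)$.

*Proof.* Let $\bar a(s)=\min\{1,\max\{0,s+1\}\}$. Choose a smooth $a$ with $|a-\bar a|\le2\eta$ that equals $0$ on $(-\infty,-1-\eta]$, $s+1$ on $[-1,\eta]$, and $1$ on $[2\eta,\infty)$. Choose a smooth nondecreasing $b$ that equals $0$ on $(-\infty,\eta]$ and $1$ on $[2\eta,\infty)$. Define

$$u_h=\big(1-(1-h^{-2})a\big)\big(1+(h-1)b\big).$$

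Then (i) holds. Let $\bar u$ be given by the same formula with $\bar a$ in place of $a$, and let $\bar G=G_{\bar u}$. Uniformly in all variables, $u_h/\bar u=1+O(\eta)$, and hence $G_h/\bar G=1+O(\eta)$. It is therefore enough to estimate $\bar G$.

On $(-\infty,0]$ the function $\bar u$ is concave. Comparison with its chord gives $\bar G(s,t)\le t-s$ for $s<t\le0$.

On $[0,\infty)$ it increases from $h^{-2}$ to $h^{-1}$ and is constant beyond $2\eta$. Hence, for $0\le s<t$,

$$\bar G(s,t)\le h(t-s),\qquad\bar G(0,t)\le2h\eta+t/h.$$

Finally, let $s<0<t$ and $\theta=\min\{1,|s|\}$. Then $\bar u(s)/\bar u(0)=1-\theta+h^2\theta$, and

$$\begin{aligned}\bar G(s,t)&=\frac{\bar u(t)}{\bar u(0)}\bar G(s,0)+\frac{\bar u(s)}{\bar u(0)}\bar G(0,t)\\&\le h|s|+(1-\theta)ht+h^2\theta\,(2h\eta+t/h)\le(h+2h^3\eta)(t-s).\end{aligned}$$

This proves (ii) for small $\eta$. Since $\bar G(-1,0)=1$, the same decomposition gives

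$$\frac{\bar G(-1,1)}{\bar G(0,1)}=\frac h{\bar G(0,1)}+h^2\ge2h^2-O(\eta),$$

and (iii) follows. □

Put $\Lambda(x,h)=u_h''(x)/u_h(x)$ and $h_\varepsilon(y)=H-(H-1)\zeta_\varepsilon(|y|)$. Let $M_\varepsilon$ be the cylinder $\mathbb R\times(\mathbb R/6\mathbb Z)$ with the smooth complete metric given, for $|y|\le3$, by

$$E^2\,\mathrm dx^2+\mathrm dy^2,\qquad E=1+\tfrac12y^2\Lambda(x,h_\varepsilon(y)).$$

Let $p^*=(0,0)$. The metric is Euclidean where $|y|\ge\varepsilon$ and where $-1\le x\le\eta$. By (2.3),

$$E-1,\ E_x=O(\varepsilon^2),\qquad E_y,\ E_{xy}=O(\min\{|y|,\varepsilon\}),\qquad E_{yy}=\Lambda(x,h_\varepsilon(y))+O(\varepsilon).\tag{4.1}$$

The Gauss curvature is $-E_{yy}/E$. The reflection $y\mapsto-y$ is an isometry, and the axis $y=0$ is a geodesic along which the curvature is $-\Lambda(x,H)$.

**LEMMA 4.2** Let $\varepsilon$ be small enough. Then every $q\in M_\varepsilon$ satisfies $5/2\le\mathbf r_q\le3$, and $\|\mathrm d(\exp_q)_v\|\le H+2\delta$ for $\|v\|\le6$. In particular, $K_{p^*}\le H+2\delta$.

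*Proof.* Along a unit-speed geodesic, let $J$ solve $J''=(E_{yy}/E)J$ with $J(0)=0$ and $J'(0)=1$. We claim that, for small $\varepsilon$ and all such geodesics,

$$0<J(t)\le(H+2\delta)t,\qquad0<t\le6.\tag{4.2}$$

Suppose that (4.2) fails along geodesics $c_j=(x_j,y_j)$ of $M_{\varepsilon_j}$, where $\varepsilon_j\to0$. These geodesics meet the curved region, so they stay in a bounded set. The Christoffel symbols are $O(\varepsilon_j)$. Hence, after passing to a subsequence, $c_j$ converges in $C^1[0,6]$ to a unit-speed straight segment $c$. The functions $\Lambda_j=(E_{yy}/E)\circ c_j$ are uniformly bounded. We show that, along a further subsequence,

$$\Lambda_j(t)\to\Lambda(x_0\pm t,h)\quad\text{for almost every }t,\tag{4.3}$$

for some $x_0\in\mathbb R$ and $h\in[1,H]$.

If $c$ is not contained in the axis, it meets the axis finitely often. Then $\Lambda_j\to0$ almost everywhere, which is (4.3) with $h=1$.

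Otherwise $c(t)=(x_0\pm t,0)$. The geodesic equation $y''=EE_yx'^2$ and (4.1) give $|y_j''|\le C|y_j|$. Put $n_j=|y_j(0)|+|y_j'(0)|$. If $n_j=0$ along a subsequence, then $y_j\equiv0$ and (4.3) holds with $h=H$. If $n_j>0$, Gronwall's inequality bounds $(|y_j|+|y_j'|)/n_j$ above and below by positive constants. A subsequence of $y_j/n_j$ therefore converges in $C^1$ to a function with only simple zeros. At every other $t$, (2.3) gives

$$|h_{\varepsilon_j}(y_j(t))-h_{\varepsilon_j}(n_j)|\le C\varepsilon_j\big|\log(|y_j(t)|/n_j)\big|\to0.$$

Taking $h$ to be a limit point of $h_{\varepsilon_j}(n_j)$ and using (4.1), we obtain (4.3).

The convergence in (4.3) also holds in $L^1$. Thus $J_j$ converges in $C^1[0,6]$ to $J_\infty(t)=|G_h(x_0,x_0\pm t)|$, and $J_j(t)/t$ converges uniformly to $J_\infty(t)/t$. By Lemma 4.1(ii), the latter function has a positive lower bound and is at most $H+\delta$. This contradiction proves (4.2).

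The bound on $\mathrm d\exp_q$ follows from (4.2) and the Gauss lemma. Moreover, there are no conjugate points within length 6. A geodesic of length at most 5 has coordinate velocity constant up to $O(\varepsilon)$, so it is not a loop. Klingenberg's lemma states that $\mathbf r_q$ is the smaller of the conjugate radius at $q$ and half the length of the shortest geodesic loop at $q$. Hence $\mathbf r_q\ge5/2$. The circles $x=\text{const}$ are closed geodesics of length 6, so $\mathbf r_q\le3$. □

The vector field is built from the usual extremal function of Smale's theory, with a small phase $\chi>0$ inserted. For $z=x+iy$ let

$$F(z)=z+e^{i\chi}\frac{\rho z^2}{1+\rho z}.$$

Let $e_1=E^{-1}\partial_x$, $e_2=\partial_y$ and $0<\sigma<1$. Take any smooth field $X$ on $M_\varepsilon$ such that

$$X=\sigma(\operatorname{Re}F)\,e_1+(\operatorname{Im}F)\,e_2\qquad\text{for }|z|\le2.$$

The small factor $\sigma$ hides the curvature from the γ-condition.

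**LEMMA 4.3** There exist $\sigma>0$ and $\varepsilon_0>0$ such that, for all $\varepsilon,\chi\in(0,\varepsilon_0)$ and all $k$, the field $X$ satisfies the $k$-piece γ-condition at $p^*$ in $\mathbf B(p^*,1)$ with $\gamma=\rho$.

*Proof.* In the frame $(e_1,e_2)$ we have $X=AF$ and $\mathrm DX(p^*)=A=\operatorname{diag}(\sigma,1)$. Let $R$ be the rotation by $\pi/2$ and let $\omega=-E_y/E$. On components, the connection is

$$\nabla_{e_1}=E^{-1}\partial_x+\omega R,\qquad\nabla_{e_2}=\partial_y.$$

By (4.1), parallel transport along a curve of length at most 1 is a rotation by an angle $O(\varepsilon)$. Also, with Kronecker symbols,

$$\mathrm D^2X(e_i,e_j)=A\,\partial_i\partial_jF+\delta_{i2}\delta_{j1}\,\omega_yRAF+O(\varepsilon).$$

The function $\omega_y$ is uniformly bounded and supported in $|y|\le\varepsilon$. In that strip $\operatorname{Im}F=O(\varepsilon+\chi)$. Since $A^{-1}RAF=(-\sigma^{-1}\operatorname{Im}F,\ \sigma\operatorname{Re}F)$, the left-hand side of (2.1), for a broken geodesic of length $l<1$ ending at $z$, is at most

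$$\frac{2\rho}{|1+\rho z|^3}+C\Big(\sigma+\frac{\varepsilon+\chi}\sigma\Big).\tag{4.4}$$

Here $C$ is independent of $k,\sigma,\varepsilon$ and $\chi$.

Such a broken geodesic cannot reach $x=-1$. If it does not reach $x=\eta$ either, it stays in the Euclidean strip. Then the error term in (4.4) is absent and $|z|\le l$, so (2.1) holds.

If it reaches $x=\eta$, then $\operatorname{Re}z\ge2\eta-l$. Consequently,

$$\frac{2\rho}{|1+\rho z|^3}\le\frac{2\rho}{(1-\rho l+2\rho\eta)^3}\le\frac{2\rho}{(1-\rho l)^3}-c_\eta,$$

where $c_\eta>0$ depends only on $\eta$. Choose first $\sigma$ and then $\varepsilon_0$ so that the error term in (4.4) is less than $c_\eta$. □

**THEOREM 4.1** Let $K>K_+$, $\gamma>0$ and $m\ge2$. There exist a complete smooth $m$-dimensional manifold and a smooth vector field $X$ with a nondegenerate zero $p^*$ such that:

(i) $K_{p^*}\le K$ and $\mathbf r_{p^*}>2\rho/\gamma$;

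(ii) $X$ satisfies the $k$-piece γ-condition at $p^*$ in $\mathbf B(p^*,\rho/\gamma)$ for every $k$;

(iii) the Newton sequence of some $p_0\in\mathbf B(p^*,\rho/\gamma)$ is a cycle of period two.

*Proof.* First let $m=2$ and $\gamma=\rho$. Choose $H$ and $\delta$ with $H+2\delta\le K$ and $H^2-\delta>K_+^2$. Fix $\sigma$ and $\varepsilon$ so that Lemmas 4.2 and 4.3 apply. Then (i) and (ii) hold for all small $\chi$. The metric is now fixed, and we let $\chi\to0$.

Let $q_0=(-1,0)$. At this point $\mathrm DX=A\,\mathrm DF$. By (2.2), the Newton vector is

$$-\frac{F(-1)}{F'(-1)}=\frac{1-(2\kappa-1)e^{i\chi}}{1-\kappa e^{i\chi}}=:\ell e^{i\varphi}.$$

We apply the expansion

$$\log(1-be^{i\chi})=\log(1-b)-\frac{ib\chi}{1-b}+\frac{b\chi^2}{2(1-b)^2}+O(\chi^3)$$

with $b=2\kappa-1$ and with $b=\kappa$. This gives

$$\varphi=\frac\chi{2(1-\kappa)}+O(\chi^3),\qquad\ell=2-(1+2\kappa)\varphi^2+O(\varphi^3).\tag{4.5}$$

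Write $G=G_H$ and $q_1=N(q_0)$. The Jacobi equation along the axis gives

$$q_1=\big(1,\ G(-1,1)\varphi\big)+O(\varphi^2).$$

By Lemma 4.2, $d(q_0,q_1)=\ell$, and the function $\Phi=d(p^*,\cdot)-d(q_0,\cdot)$ is smooth near $(1,0)$. It is even in $y$ and equals $-1$ on the axis there. The normal Hessian of a distance function is $J'/J$, where $J$ is the Jacobi field vanishing at the base point. Hence

$$\Phi_{yy}(1,0)=\frac{\partial_tG(0,1)}{G(0,1)}-\frac{\partial_tG(-1,1)}{G(-1,1)}=\frac1{G(0,1)\,G(-1,1)}.$$

In the last step we evaluated the constant Wronskian at $t=0$, where it equals $G(-1,0)=1$. Therefore, by (4.5) and Lemma 4.1(iii),

$$d(p^*,q_1)=\ell-1+\frac{G(-1,1)}{2G(0,1)}\varphi^2+O(\varphi^3)\ge1+(H^2-\delta-K_+^2)\varphi^2+O(\varphi^3).$$

Fix $\chi$ so small that $d(p^*,q_1)>1$. By continuity, there is a point $p_0=(-t,0)$ with $0<t<1$ such that $p_1=N(p_0)$ also satisfies $d(p^*,p_1)>1$.

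Let $c\colon[0,1]\to M_\varepsilon$ be the geodesic of this Newton step. Modify $X$ in a neighbourhood of $p_1$ disjoint from $\overline{\mathbf B(p^*,1)}$ so that $\mathrm DX(p_1)=\mathrm{Id}$ and $X(p_1)=c'(1)$. Then (ii) is preserved and $N(p_1)=p_0$.

For $m>2$, use the field $(p,w)\mapsto(X(p),w)$ on $M_\varepsilon\times\mathbb R^{m-2}$. The bounds of Lemma 4.2 pass to the product. So does (2.1), because projection onto $M_\varepsilon$ does not increase lengths. □

Let $K_c$ be the supremum of those $K$ for which the convergence assertion of Theorem 3.1 holds under the hypothesis $K_{p^*}\le K$. Theorems 3.1 and 4.1 give the following bounds.

**COROLLARY 4.1** We have $K_-\le K_c\le K_+$. In particular, $1.481<K_c<1.511$.

## 5. An invariant circle on a Hadamard surface

The cycle in Theorem 4.1 leaves the ball in which the γ-condition is imposed. Theorem 1.2 imposes the condition in a larger ball, so a different example is needed. The one below has no prescribed bound on $K_{p^*}$, but the whole orbit stays inside the Euclidean radius.

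We treat the γ-condition ($\alpha=1$) and the Lipschitz condition ($\alpha=0$) together. For small $c,\chi>0$, let $\zeta=\zeta_\varepsilon$ with $\varepsilon=\chi^2$, and define

$$f(t)=t+ct^2\zeta(t),\qquad\xi(t)=t-e^{i\chi}\frac{t^2\zeta(t)}{1-\alpha t}.$$

Let $M$ be the plane with the metric $\mathrm dt^2+f(t)^2\mathrm d\theta^2$ in polar coordinates, and let $p^*$ be the origin. The metric is complete and is Euclidean near $p^*$. Its curvature $-f''/f$ is nonpositive by (2.3). Thus $M$ is a Hadamard surface.

Identify tangent vectors with complex numbers through the frame $e_1=\partial_t$, $e_2=f^{-1}\partial_\theta$. For $t<1$ put

$$X=\overline{\xi(t)}\,e^{-2i\theta}.$$

Near $p^*$ this is the saddle $x\partial_x-y\partial_y$. In particular, $X$ is smooth and $\mathrm DX(p^*)$ is an isometry.

On components we have $\nabla_{e_1}=\partial_t$ and $\nabla_{e_2}=f^{-1}(\partial_\theta+if')$. Put $n=2-f'$, and let $T$ be the isometry $v\mapsto\bar ve^{-2i\theta}$ of the tangent plane. Then

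$$TX=\xi,\qquad T\,\mathrm DX(e_1)=\xi',\qquad T\,\mathrm DX(e_2)=in\xi/f.\tag{5.1}$$

Differentiating once more, we find that $B_{jk}=T\,\mathrm D^2X(e_j,e_k)$ is given by

$$B_{11}=\xi'',\qquad B_{21}=in\Big(\frac\xi f\Big)',\qquad B_{12}=i\Big(\frac{n\xi}f\Big)',\qquad B_{22}=\frac{f'\xi'}f-\frac{n^2\xi}{f^2}.\tag{5.2}$$

**LEMMA 5.1** There exist $c\in(0,1/2)$ and $C_0>0$ such that, for all small $\chi$,

$$\|\mathrm D^2X\|\le\frac{2(1+C_0\chi^2)}{(1-\alpha t)^3},\qquad0\le t<1.$$

*Proof.* We first estimate the bilinear map (5.2) with $\zeta$ replaced by 1. Then $\xi''=-2e^{i\chi}(1-\alpha t)^{-3}$. Moreover, $(\xi/t)'=s\xi''$ and $\xi/t=-\mu\xi''$, where

$$s=\tfrac12(1-\alpha t),\qquad\mu=\tfrac12(1-\alpha t)^2\big(e^{-i\chi}(1-\alpha t)-t\big).$$

Substitution gives $(B_{21},B_{12},B_{22})=\xi''\cdot(ib_1,ib_2,b_3)$ with

$$b_1=(1-2ct)\Big(\frac s{1+ct}+\frac{c\mu}{(1+ct)^2}\Big),\qquad b_2=b_1+\frac{2c\mu}{1+ct},$$

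$$b_3=\frac{(1+2ct)s}{1+ct}-\frac{c(7-2ct)\mu}{(1+ct)^2}.$$

These functions are smooth in $(t,c,\chi)$ up to and including $t=0$ and $t=1$.

For $\chi=0$ they are real, and we set

$$\Delta(t,c)=(1-b_1^2)(1-b_2^2)-(b_3+b_1b_2)^2=1-b_1^2-b_2^2-b_3^2-2b_1b_2b_3.$$

At $c=0$ we have $b_1=b_2=b_3=s$. Their derivatives with respect to $c$ are $\mu-3ts$, $3\mu-3ts$ and $ts-7\mu$, respectively. Hence

$$\Delta(t,0)=\alpha t(1+s)^2\ge0,\qquad\partial_c\Delta(t,0)=2s(1+s)(3\mu+5ts).$$

Wherever $\Delta(t,0)=0$, we have $s=1/2$ and $\mu=(1-t)/2$, so $\partial_c\Delta(t,0)=\frac34(3+2t)>0$. By compactness, we can fix a small $c>0$ such that $\Delta(t,c)>0$ and $|b_j|<1$ on $[0,1]$.

Now let $\chi$ be small. For unit vectors $v,w$ put $P=v_1w_1$, $Q=v_2w_2$, $U=v_2w_1$ and $V=v_1w_2$. Then $P^2+Q^2+U^2+V^2=1$ and $PQ=UV$. Also,

$$B(v,w)/\xi''=P+b_3Q+i(b_1U+b_2V).$$

It follows that

$$\begin{aligned}1-\Big|\frac{B(v,w)}{\xi''}\Big|^2={}&\Big[(1-|b_1|^2)U^2+(1-|b_2|^2)V^2-2\operatorname{Re}(b_3+b_1\bar b_2)UV\Big]\\&+(1-|b_3|^2)Q^2+2\operatorname{Im}\big[(P+\bar b_3Q)(b_1U+b_2V)\big].\end{aligned}$$

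By the choice of $c$, the first bracket is at least $c_1(U^2+V^2)$, with $c_1>0$ independent of $t$ and of small $\chi$. The second term is nonnegative. The third is at least $-C\chi\sqrt{U^2+V^2}$. The sum is therefore at least $-C^2\chi^2/(4c_1)$, and

$$\|B\|\le(1+O(\chi^2))\,|\xi''|.\tag{5.3}$$

This proves the lemma for $t\ge\varepsilon$.

For $0<t\le\varepsilon$, (2.3) gives

$$\xi=t-e^{i\chi}\zeta t^2+O(\varepsilon t^2),\qquad\xi'=1-2e^{i\chi}\zeta t+O(\varepsilon t),\qquad\xi''=-2e^{i\chi}\zeta+O(\varepsilon).$$

The same expansions hold for $f$, with $c$ in place of $-e^{i\chi}$. Inserting them in (5.2), we obtain

$$(B_{11},B_{21},B_{12},B_{22})=\zeta\cdot\big(-2e^{i\chi},\,-i(e^{i\chi}+c),\,-i(e^{i\chi}+3c),\,7c-e^{i\chi}\big)+O(\varepsilon).$$

The bilinear map multiplied by $\zeta$ is the value at $t=0$ of the one estimated in (5.3). Since $0\le\zeta\le1$ and $\varepsilon=\chi^2$, we get $\|B\|\le2+O(\chi^2)$, as required. □

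Thus the phase costs only $O(\chi^2)$ in the hypothesis. We show next that its effect on the Newton step is of the larger order $\chi^2\log(1/\chi)$.

**THEOREM 5.1** Let $\gamma,L>0$. For each of the following statements there exist a smooth Hadamard surface and a smooth vector field $X$, with $X(p^*)=0$ and $\mathrm DX(p^*)$ an isometry, for which it holds.

(i) $X$ satisfies the $k$-piece γ-condition at $p^*$ in $\mathbf B(p^*,1/\gamma)$ for every $k$, and $N$ maps a circle $\{p:d(p,p^*)=t_*\}$ with $0<t_*<\rho/\gamma$ to itself.

(ii) $\|\mathrm D^2X\|\le L$ in $\mathbf B(p^*,2/L)$, and $N$ maps such a circle with $0<t_*<2/(3L)$ to itself.

In particular, Newton's method does not converge to $p^*$ from any point of these circles.

*Proof.* By scaling, it suffices to treat $\gamma=1+C_0\chi^2$ and $L=2\gamma$. As $1/\gamma<1$, we can cut $X$ off outside $\mathbf B(p^*,1/\gamma)$ to obtain a smooth field on $M$. In this ball Lemma 5.1 gives $\|\mathrm D^2X\|\le2\gamma(1-\alpha\gamma t)^{-3}$. For $\alpha=0$ this is the bound in (ii). For $\alpha=1$ it implies (2.1) for every $k$, since all the other maps in (2.1) are isometries and $d(p^*,q_k)\le l$.

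Put $\rho_1=\rho$, $\rho_0=1/3$, $\psi_1(t)=1-4t+2t^2$ and $\psi_0(t)=1-2t$. Then $t/\psi_\alpha(t)$ increases to 1 as $t$ increases to $\rho_\alpha$. We must find an invariant circle of radius less than $\rho_\alpha/\gamma$. All estimates below are uniform for $t\in[\rho_\alpha/2,\rho_\alpha]$.

Let $\beta=\xi'/\xi$. On this interval, for small $\chi$,

$$\operatorname{Re}\beta>0,\qquad\operatorname{Im}\beta=-\frac{t^2\sin\chi}{(1-\alpha t)^2|\xi|^2}.$$

By (5.1), $\mathrm DX$ is invertible and $\mathrm DX^{-1}X=v_1e_1+v_2e_2$, where

$$v_1=\frac1{\operatorname{Re}\beta},\qquad v_2=-\frac{f\operatorname{Im}\beta}{n\operatorname{Re}\beta}.$$

The step length $\ell(t)=(v_1^2+v_2^2)^{1/2}$ is a smooth even function of $\chi$. Evaluating it at $\chi=0$, we obtain

$$\ell(t)=t+\frac{t^2}{\psi_\alpha(t)}+O(\chi^2).\tag{5.4}$$

The geodesic of the Newton step starts inwards. Its Clairaut constant $\nu=f(t)|v_2|/\ell(t)$ lies between two positive multiples of $\chi$. Its least distance $t_{\min}$ from $p^*$ satisfies $f(t_{\min})=\nu$, so $t_{\min}>\chi^2$ and $\zeta=1$ along the geodesic. It returns to the circle of radius $t$ after the length

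$$\ell_*(t)=2\int_{t_{\min}}^t\frac{f(\tau)\,\mathrm d\tau}{\sqrt{f(\tau)^2-\nu^2}}=2\int_0^{\sqrt{f(t)^2-\nu^2}}g\big(\sqrt{s^2+\nu^2}\big)\,\mathrm ds,$$

where $g(s)=(1+4cs)^{-1/2}$. Here we used $f'^2=1+4cf$.

Since $t=\int_0^{f(t)}g(s)\,\mathrm ds$, we have $\ell_*(t)\to2t$ as $\chi\to0$. Furthermore, $-g'\ge c_2>0$ on the relevant bounded interval, and $\sqrt{s^2+\nu^2}-s\ge\nu^2/(3s)$ for $s\ge\nu$. Hence

$$2t-\ell_*(t)\ge2\int_0^{f(t)}\Big(g(s)-g\big(\sqrt{s^2+\nu^2}\big)\Big)\mathrm ds\ge\frac{2c_2}3\nu^2\log\frac{f(t)}\nu\ge c_3\chi^2\log\frac1\chi\tag{5.5}$$

for some $c_3>0$ and all small $\chi$.

At $t=\rho_\alpha/2$, (5.4) gives $\ell(t)<\ell_*(t)$ for small $\chi$. At $t=\rho_\alpha/\gamma=\rho_\alpha+O(\chi^2)$, it gives $\ell(t)=2t+O(\chi^2)$, and so $\ell(t)>\ell_*(t)$ by (5.5). By continuity, $\ell(t_*)=\ell_*(t_*)$ for some $t_*\in(\rho_\alpha/2,\rho_\alpha/\gamma)$. Neither function depends on $\theta$, so $N$ maps the circle of radius $t_*$ to itself. □

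**REMARK 5.1** Products with Euclidean spaces give examples on Hadamard manifolds of every dimension $m\ge2$. In all of them $\mathbf r_{p^*}=\infty$ and $\mathrm DX(p^*)$ has condition number 1. The failure is therefore caused neither by the injectivity radius nor by ill conditioning.

## 6. Conclusion

Under the γ-condition, and within half the injectivity radius, Newton's method keeps its Euclidean convergence radius up to a critical spreading constant $K_c\in(1.481,1.511)$. Above $K_c$ this guarantee fails. Without a bound on the spreading constant, it cannot be restored by adding pieces or by imposing the condition in the whole ball of radius $1/\gamma$. We have not determined the exact value of $K_c$ or the best curvature-independent radius. Our examples are smooth and concern the parameter of the γ-condition; they make no assertion about Smale's invariant $\gamma(X,p^*)$ of an analytic field.
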